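# A Near-Linear Time Bicriteria Approximation Scheme for Fair Clustering with Overlapping Groups in Doubling Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

In fair clustering, each protected group must make up a prescribed share of each cluster. Huang, Jiang and Vishnoi used coresets to speed up this problem for multiple, non-disjoint types in low dimension, and recorded the question of a near-linear time constant-factor approximation. We obtain the factor $1+\varepsilon$ in near-linear time when the doubling dimension is fixed and the shares may miss their bounds by an additive $\varepsilon$.

Our algorithm is deterministic and applies to $k$-median, $k$-means and every fixed power of the distance. It opens at most $k$ centers and returns a fractional assignment whose cost is at most $1+\varepsilon$ times that of the best exactly fair one. Its running time is $N\,\mathrm{polylog}(NW)$ times a factor doubly exponential in $\mathrm{poly}(1/\varepsilon)$. Here $N$ counts points, candidate centers and group memberships, and $W$ is the aspect ratio. Both $k$ and the number $l$ of groups are part of the input, and groups may overlap arbitrarily. Randomized rounding makes the assignment integral, with a further violation of $O(\varepsilon^{-1}\log(kl/\varepsilon))$ points.

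The proof rests on a locality theorem. Up to the same errors, the fair cost of a center set is its unconstrained cost plus a sum of terms, each determined by constantly many bits of information about nearby centers.

## 1 Introduction

A clustering of people can be cheap and still concentrate a protected group in a few clusters. Chierichetti et al. [9] proposed to prevent this by balancing a binary type within every cluster. Bera et al. [5] and Bercea et al. [6] allowed upper and lower bounds on the shares of many groups. In [5] the groups may overlap, as they do when sex, age and marital status are protected together.

These constraints make clustering slow. A point need not go to its nearest center, and with overlapping groups even the assignment to given centers is a large linear program. Backurs et al. [2] gave a near-linear time algorithm with a logarithmic ratio for $k$-median with one binary type. Huang, Jiang and Vishnoi [16] handled multiple types in $\mathbb R^d$ by coresets of size $O(\Gamma k^2\varepsilon^{-d})$ for $k$-median and $O(\Gamma k^3\varepsilon^{-d-1})$ for $k$-means, where $\Gamma$ is the number of distinct membership patterns. They list a near-linear time $O(1)$-approximation for fair $(k,z)$-clustering as an open problem.

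Their coresets help when $\Gamma$ and $k$ are small. However, $\Gamma$ can equal the number $n$ of points with only $\log_2 n$ binary types, and the compressed instance must still be solved. Without fairness constraints, fixed dimension permits a $(1+\varepsilon)$-approximation in near-linear time for every $k$ [11]. With exact fairness and overlapping groups this is impossible unless P = NP: Cheng et al. [8] show that fair $k$-means is NP-hard to approximate within any constant below $3$, even on the line and with fractional assignments.

**Our contributions.** We show that any constant tolerance in the shares restores both the ratio $1+\varepsilon$ and the near-linear running time. Call a clustering *$\varepsilon$-fair* if every share is within an additive $\varepsilon$ of its permitted range. Fix $\varepsilon$, the exponent $z\ge1$ and the doubling dimension.

- **An approximation scheme (Theorem 6.1).** In deterministic time $O(N\log^6(NW))$ we compute an $\varepsilon$-fair fractional clustering with at most $k$ centers, of cost at most $1+\varepsilon$ times the exactly fair optimum. The time bound has no further dependence on $k$, $l$ or $\Gamma$.
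- **Assignment to given centers (Theorem 5.1).** For prescribed centers, the analogous guarantee takes time $O(N\log^3(NW))$.
- **A locality theorem (Theorem 4.1 and Lemma 5.3).** We approximate the price of fairness by a sum of local terms. The decomposition is computed from the data, without knowing $k$ or any solution.
- **Extensions (Corollaries 6.5 and 6.6).** In Euclidean space the centers may lie anywhere. The assignment can be made integral in expected near-linear time, with a further violation of $O(\varepsilon^{-1}\log(kl/\varepsilon))$ points.

This answers the question in [16] for fixed dimension, in a bicriteria sense. The tolerance is additive, so it does not enforce a lower bound smaller than $\varepsilon$. The hidden constant is doubly exponential in $\mathrm{poly}(1/\varepsilon)$, and we make no claim of practical speed. Table 1 compares the guarantees. The earlier algorithms use stricter notions of fairness.

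| | Setting | Overlap | Ratio | Violation | Time |
|---|---|---|---|---|---|
| [2] | $k$-median, $\mathbb R^d$ | no | $\tilde O(d\log n)$ | none | near-linear, plus unconstrained $k$-median |
| [5] | general metrics | yes | $O(1)$ | $4\Delta+3$ points | LP with $nk$ variables |
| [4] | $\mathbb R^d$ | yes | $1+\varepsilon$ | none | exponential in $k\Gamma$ |
| [24] | $k$-median, doubling | no | $1+\varepsilon$ | none | $n^{l\cdot\mathrm{polylog}\,n}$ |
| [8] | $k$-means, fixed $d$ | yes | $3+\varepsilon$ | none (fractional) | LPs with $O(n^2)$ variables, plus a $k$-means PTAS |
| This | fixed $z$, doubling | yes | $1+\varepsilon$ | $\varepsilon$ in shares (fractional) | $O(N\log^6(NW))$ |

*Table 1. Algorithms for fair clustering. $\Delta$ is the largest number of groups containing one point.*

### 1.1 Other related works

Fair coresets were introduced by Schmidt et al. [21]. After [16], sampling removed the exponential dependence on the dimension and reduced the size [4, 7, 17, 20]. The ratio $3+\varepsilon$ of [8] improves the ratio $5+\varepsilon$ of Song et al. [22]. Additive violations of shares were studied by Esmaeili et al. [13].

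For unconstrained $k$-means in fixed dimension, local search is an approximation scheme [12, 14]. The work closest to ours in method is the near-linear time scheme of Cohen-Addad, Feldmann and Saulpic [11]. Section 6 follows their treatment of badly cut points and centers and their dynamic program over rounded costs. The repeated improvement of a reference solution also appears in [10].

Our hierarchy of boxes is a deterministic variant of Talwar's split trees [23], and our choice of scales is a shifting argument in the style of Baker [3]. Lipschitz partitions of unity are a standard tool in metric geometry; see [19]. The new part is the reduction of fairness to local terms in Sections 4 and 5.

## 2 Problem definition

The input consists of a multiset $X$ of $n$ points, a set $\mathcal F$ of candidate centers, an integer $k\le n$, nonempty groups $P_1,\dots,P_l\subseteq X$, and bounds $\alpha,\beta\in[0,1]^l$. Put
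$$N=n+|\mathcal F|+\sum_j|P_j|.$$
The metric $d$ on $X\cup\mathcal F$ has fixed doubling dimension, and its nonzero distances lie in $[1,W]$, where $W\ge2$. The exponent $z\ge1$ is fixed. Distance queries and operations on real numbers take unit time. Center sets are nonempty subsets of $\mathcal F$.

A *measure* is a function $f:X\to\mathbb R_{\ge0}$. We write $|f|=\sum_xf(x)$ and $\langle u,f\rangle=\sum_xu(x)f(x)$. Products and inequalities of functions are pointwise, and $\mu$ is the measure that gives each point weight $1$. The *tests* are the $2l$ functions $\alpha_j-\mathbf 1_{P_j}$ and $\mathbf 1_{P_j}-\beta_j$. Their values lie in $[-1,1]$.

**Definition 2.1 ($\gamma$-fair measure).** A measure $f$ is $\gamma$-fair if $\langle\phi,f\rangle\le\gamma|f|$ for every test $\phi$. For $f\ne0$, this says that the share of each $P_j$ lies in $[\alpha_j-\gamma,\beta_j+\gamma]$.

**Definition 2.2 (Fair $(k,z)$-clustering).** A clustering with center set $C$ is a decomposition $\mu=\sum_{c\in C}f_c$ into measures. Its cost is $\sum_c\langle d(\cdot,c)^z,f_c\rangle$, and it is $\gamma$-fair if every $f_c$ is. Let $\mathcal K_\gamma(C)$ be the least cost of a $\gamma$-fair clustering with center set $C$, and put
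$$\mathcal K(C)=\sum_{x\in X}d(x,C)^z,\qquad \mathrm{OPT}=\min_{|C|\le k}\mathcal K_0(C).$$

Clusterings are thus fractional, and $\mathrm{OPT}$ is at most the cost of any exactly fair integral clustering with $k$ centers. We assume that $\mu$ is $0$-fair, which is necessary and sufficient for feasibility. The next fact follows directly from $|\phi|\le1$.

**Fact 2.3 (Stability of fairness).** Nonnegative combinations of $\gamma$-fair measures are $\gamma$-fair. Moreover, let $f$ be $\gamma$-fair, let $0\le t<1$, and let $e$ be a measure with $|e|\le t|f|$.

1. The measure $f+e$ is $(\gamma+t)$-fair.
2. If $e\le f$, then $f-e$ is $\frac{\gamma+t}{1-t}$-fair.
3. If $u\ge0$ and $\max u\le(1+t)\min u$ on the support of $f$, then $uf$ is $(\gamma+t)$-fair.

**Parameters.** The notation $O(\cdot)$ hides dependence on $z$ and the doubling dimension. Given $\varepsilon\in(0,1)$, let $\delta\le\varepsilon/10$ be a sufficiently small constant multiple of $\varepsilon$. For sufficiently large integer constants $c_1$ and then $c_2$, set
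$$\kappa=2z\,4^z\delta^{-2},\qquad m=\lceil c_1\delta^{-z-6}\rceil,\qquad M=2^m,\qquad \eta=M^{-c_2}.$$
We write $O_\delta(\cdot)$ to hide a factor $M^{O(1)}$ that does not depend on $c_2$. Every coefficient $O_\delta(\eta)$ below is therefore at most $\delta$. In running times, $O_\varepsilon(\cdot)$ hides a factor $2^{M^{O(1)}}=2^{2^{O(\varepsilon^{-z-6})}}$.

**Nets.** A $\rho$-net of a set is a maximal subset whose pairwise distances exceed $\rho$. A ball of radius $t\rho$, for $t\ge2$, contains $t^{O(1)}$ net points. Nets for all powers of two $\rho$ can be built deterministically from coarse to fine in time $O_\varepsilon(N\log W)$, together with the lists of net points within $M^{O(1)}\rho$ of each point [15, 18]. Storing a nearby center at each net point and scanning the scales gives $(1+\delta)$-approximate nearest centers for all points in the same time.

## 3 Technical overview

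Suppose that we cut space into cells and require each cell to be clustered fairly by itself. A boundary may separate the red half of a tiny cluster from its blue half. In a random partition into cells of diameter $D$, a cluster of radius $r$ is cut with probability about $r/D$, and the repair may cost $D^z$ per point. Summed over scales, this loses a logarithm for $k$-median and much more for $k$-means.

We use overlapping cells, whose weight functions are $(z+1)$-th powers of Lipschitz functions. On a small cluster, such a weight is either constant up to a factor $1+\delta$, or at most $O(r/(\delta D))^{z+1}$. In the first case the weighted cluster is still fair within the tolerance. In the second case its mass is so small that the repair costs converge when summed over scales. Their total is $O(r/\delta)^z$ per point. Keeping only every $m$-th dyadic scale divides this by $m$ on average.

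Each cell then solves its own linear program. It may serve fair mass at a center, pass fair mass down to smaller cells, or give up on some mass for a penalty. It pays only the excess over the nearest-center cost, plus penalties. These programs are independent, so cells at different scales may claim the same point. We resolve the conflicts from the top down. A conflict can disturb $O(\delta^{-2})$ times as much mass at the next scale, but repairs there are $M$ times cheaper. The repair costs converge, and the violation does not accumulate across scales.

Finally, the value of a cell's program is essentially determined by a coarse picture of the centers around it. There are only constantly many pictures. We tabulate them and add the tables to a dynamic program for unconstrained clustering, whose states contain no group counts.

## 4 A local formula for the fair cost

Fix an *offset* $s\in\{0,\dots,m-1\}$. Level $b$ has scale $D_b=2^{s+m(b-1)}$, for $b=0,\dots,h$, where $h$ is the first level with $D_h>4W$.

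The *cells* $Q$ of level $b$ correspond to the points $y_Q$ of a $(D_b/4)$-net of $X$. With $p=z+1$, define on $X$
$$\varphi_Q(x)=\max\Big\{0,\ 2-\frac{4d(x,y_Q)}{D_b}\Big\},\qquad \psi_Q=\frac{\varphi_Q^p}{\sum_{Q'}\varphi_{Q'}^p},$$
where the sum is over the cells of that level. The weights $\psi_Q$ of a level sum to $1$. Each has support of diameter at most $D_b$, and each point lies in $O(1)$ supports per level. The denominator is at least $1$, so $\psi_Q^{1/p}$ is $O(1/D_b)$-Lipschitz. Level $h$ has a single cell, and each cell of level $0$ is supported on one location.

For a cell $Q$ of level $b$ and a cell $R$ of level $b-1$, write $\mu_Q=\psi_Q\mu$ and $\mu_{QR}=\psi_Q\psi_R\mu$. Given a center set $C$, define
$$\mathrm{ex}_c(x)=d(x,c)^z-d(x,C)^z\quad(c\in C),\qquad \pi_b(x)=D_b\big(D_b+d(x,C)\big)^{z-1}.$$
For $x,y$ in the support of one cell of level $b$, we have
$$\pi_b(x)\le2^{z-1}\pi_b(y). \tag{1}$$
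We also have
$$M^{-z}\pi_b\le\pi_{b-1}\le\pi_b/M,\qquad \big(d(x,C)+2D_b\big)^z\le d(x,C)^z+z2^z\pi_b(x). \tag{2}$$

A *$\gamma$-plan* for a cell $Q$ of level $b\ge1$ is a decomposition into measures
$$\mu_Q=\sum_{c\in C}\sigma_c+\sum_R\lambda_R+\zeta,$$
in which $\lambda_R\le\mu_{QR}$ and all $\sigma_c$ and $\lambda_R$ are $\gamma$-fair. We call $\sigma_c$ *served*, $\lambda_R$ *forwarded*, and $\zeta$ *unresolved*. The *price* of the plan is
$$\sum_c\langle \mathrm{ex}_c+\kappa\pi_{b-1},\sigma_c\rangle+\kappa\langle\pi_b,\zeta\rangle .$$
The *surcharge* $S_Q(C)$ is the least price of a $5\delta$-plan.

Let $U_Q$ be the sum of those $\mu_{QR}$ that are not $5\delta$-fair. The *default plan* leaves $U_Q$ unresolved and forwards all other $\mu_{QR}$. Put
$$B_Q=D_b^z|U_Q|,\qquad B=\sum_QB_Q,\qquad \Phi_s(C)=\mathcal K(C)+\sum_QS_Q(C),$$
where the sums range over all cells of positive level. Note that $B$ does not depend on $C$.

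**Theorem 4.1 (Locality of fairness).** For every center set $C$ and every offset $s$,
$$\mathcal K_{9\delta}(C)\le\Phi_s(C)\qquad\text{and}\qquad B=O_\delta(\mathcal K_0(C)).$$
Moreover,
$$\frac1m\sum_{s=0}^{m-1}\Phi_s(C)\le(1+\delta)\,\mathcal K_0(C).$$

### 4.1 From plans to a clustering

Algorithm 1 combines plans that were chosen independently. The measure $\nu_Q$ is the mass that actually reaches $Q$. Cells with $\nu_Q=0$ are skipped.

> **Algorithm 1: Assemble.** The input is $C$ and a $6\delta$-plan for each cell of positive level.
>
> Give the top cell $\nu_Q=\mu$, and set all other $\nu_Q$ to zero. For $b=h,\dots,1$ and each cell $Q$ of level $b$:
>
> 1. Multiply every part of the plan pointwise by $\nu_Q/\mu_Q$. A served or forwarded part *survives* if it keeps at least a $1-\delta$ fraction of its mass. Let $\zeta'$ be the sum of the other multiplied parts, including the unresolved part.
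> 2. Let $\tau=\min\{1,|\zeta'|/(\delta|\nu_Q|)\}$. Assign the *pool* $\Pi_Q=\tau\nu_Q+(1-\tau)\zeta'$ to the center nearest to $y_Q$.
> 3. Multiply the surviving parts by $1-\tau$. Assign each served part to its center, and add each forwarded part to the corresponding $\nu_R$.
>
> At level $0$, assign each $\nu_Q$ to the center nearest to $y_Q$.

**Lemma 4.2 (Assembling plans).** Algorithm 1 returns a $9\delta$-fair clustering whose cost is at most $\mathcal K(C)$ plus the total price of the plans. If $(1+\delta)$-approximate nearest centers are used, this bound grows by a factor of at most $(1+\delta)^z$.

*Proof.* Steps 2 and 3 distribute exactly $\nu_Q$, so the output is a clustering.

We show by downward induction that $\nu_Q\le\mu_Q$ and that $\nu_Q$ is $8\delta$-fair. This holds at the top. By Fact 2.3, every surviving part is fair with tolerance $7\delta/(1-\delta)\le8\delta$. Each $\nu_R$ is a nonnegative combination of such parts, and $\nu_R\le\sum_Q\mu_{QR}=\mu_R$. This completes the induction.

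If $\tau=1$, the pool equals $\nu_Q$. Otherwise $|\zeta'|=\delta|\tau\nu_Q|$, and the pool is $9\delta$-fair. Hence all clusters are $9\delta$-fair.

For the cost, let $\xi_Q=\mu_Q-\nu_Q$. Step 1 removes mass $|\xi_Q|$ in total, so $|\zeta'|\le|\zeta|+|\xi_Q|/\delta$. Consequently
$$|\Pi_Q|\le2|\zeta'|/\delta\le2\delta^{-2}(|\zeta|+|\xi_Q|). \tag{3}$$
Summing over the cells of level $b$ and their plans, define
$$E_b=\sum\langle\pi_b,\xi_Q\rangle,\quad G_b=\sum\langle\pi_b,\Pi_Q\rangle,\quad Z_b=\sum\langle\pi_b,\zeta\rangle,\quad T_b=\sum\sum_c\langle\pi_{b-1},\sigma_c\rangle .$$
By (1) and (3), $G_b\le2^z\delta^{-2}(Z_b+E_b)$.

The mass missing at level $b-1$ is the mass missing at level $b$ together with the mass assigned at level $b$. By (2) and $M\ge2^{z+2}\delta^{-2}$,
$$E_{b-1}\le T_b+\frac{E_b+G_b}{M}\le T_b+\frac{Z_b+E_b}{2}.$$
Let $E,G,Z,T$ denote the sums over levels. Since $E_h=0$, we obtain $E\le2T+Z$, and thus $G\le2^{z+1}\delta^{-2}(Z+T)$.

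A point $x$ in a pool of level $b$ travels at most $d(x,C)+2D_b$. By (2), the excess of all pools over their nearest-center cost is at most $z2^zG\le\kappa(Z+T)$. The excess of the served parts is at most $\sum\langle\mathrm{ex}_c,\sigma_c\rangle$, because $\mathrm{ex}_c\ge0$. Level $0$ has no excess. These bounds add up to the total price.

With approximate nearest centers, a pooled point travels at most $(1+\delta)(d(x,C)+2D_b)$, and a point at level $0$ travels at most $(1+\delta)d(x,C)$. This gives the last claim. ∎

### 4.2 From a clustering to plans

Fix a $0$-fair clustering of cost $\mathcal K_0(C)$. We first control the radii of its clusters.

**Lemma 4.3 (Pieces of controlled radius).** The clusters can be split into $2\delta$-fair measures $g$, called *pieces*, with the following property. If $c_g$ is the center of the cluster containing $g$, and $r_g$ is the largest distance from $c_g$ to the support of $g$, then
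$$\sum_g|g|\,r_g^z\le4\delta^{-2}\mathcal K_0(C).$$

*Proof.* Let $f\ne0$ be a cluster with center $c$ and cost $V$. Let $f'$ be its restriction to the points with $d(x,c)^z\le2\delta^{-2}V/|f|$. By Markov's inequality, $|f-f'|\le\delta^2|f|/2$. In particular, $f'$ is $\delta$-fair.

For each point $x$ in the support of $f-f'$, form the piece
$$f(x)\mathbf 1_x+\frac{f(x)}{\delta|f'|}\,f'.$$
It is $2\delta$-fair and has radius $d(x,c)$. These pieces use at most a $\delta$ fraction of $f'$, and the rest of $f'$ forms one more piece. The cluster contributes at most $(1+\delta^{-1})V+2\delta^{-2}V$ to the sum. ∎

A cell $Q$ of level $b$ *tears* a piece $g$ if $r_g>D_b$, or if $\max\psi_Q>(1+\delta)\min\psi_Q$ on the support of $g$.

**Lemma 4.4 (Torn mass is small).** There is a constant $c_0\ge1$ such that, for every piece $g$, every level $b$ and every $x$ in the support of $g$,
$$\sum_{Q\text{ of level }b\text{ tearing }g}\psi_Q(x)\ \le\ \omega_b(g):=\min\Big\{1,\Big(\frac{c_0r_g}{\delta D_b}\Big)^{z+1}\Big\}.$$
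Furthermore, the quantities $H_s=\sum_b\sum_g\omega_b(g)\langle\pi_b,g\rangle$ satisfy
$$\sum_{s=0}^{m-1}H_s=O(\delta^{-z-2})\,\mathcal K_0(C). \tag{4}$$

*Proof.* The first claim is trivial when $r_g>D_b$. Otherwise, let $Q$ tear $g$. On the support of $g$, the Lipschitz bound gives
$$\big(1-(1+\delta)^{-1/p}\big)\max\psi_Q^{1/p}\le\max\psi_Q^{1/p}-\min\psi_Q^{1/p}=O(r_g/D_b).$$
Thus $\psi_Q(x)=O(r_g/(\delta D_b))^p$. Only $O(1)$ weights are positive at $x$, and their sum is $1$. This proves the first claim.

On the support of $g$ we have $d(x,C)\le r_g$. Each power of two equals $D_b$ for at most one pair $(s,b)$. Therefore $g$ contributes to (4) at most
$$|g|\sum_{D\in2^{\mathbb Z}}\min\Big\{1,\Big(\frac{c_0r_g}{\delta D}\Big)^{z+1}\Big\}\,D(D+r_g)^{z-1}.$$
The terms decay geometrically on both sides of $D=c_0r_g/\delta$, so this is $O(|g|(r_g/\delta)^z)$. Now apply Lemma 4.3. ∎

### 4.3 Proof of Theorem 4.1

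The first inequality follows from Lemma 4.2. For the bound on the average, we construct a plan for each cell $Q$ of level $b\ge1$ by distributing $\psi_Qg$ for every piece $g$.

If $Q$ tears $g$, leave $\psi_Qg$ unresolved. Otherwise, let $u$ be the sum of $\psi_R$ over the cells $R$ of level $b-1$ that tear $g$, and let $t=\min\{1,\omega_{b-1}(g)/\delta\}$.

- Forward $(1-t)\psi_Q\psi_Rg$ to each cell $R$ that does not tear $g$.
- Serve the remainder, $(t+(1-t)u)\psi_Qg$, at $c_g$.

By Lemma 4.4, $t\le t+(1-t)u\le(1+\delta)t$ on the support of $g$. Each of these measures is therefore $g$ times a function that varies by a factor of at most $(1+\delta)^2\le1+2.5\delta$. By Fact 2.3 they are $4.5\delta$-fair, so their sums form a $5\delta$-plan.

At level $b$, the unresolved part of $g$ is at most $\omega_b(g)g$, and its served part is at most $\min\{1,2\omega_{b-1}(g)/\delta\}\,g$. Hence the terms containing $\kappa$ contribute $O(\kappa/\delta)H_s$ to the total price.

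It remains to bound the terms $\mathrm{ex}_c$. A piece is served only at levels with $r_g\le D_b$. At most one of these levels has $D_{b-1}<r_g$, and there the piece contributes at most $\langle\mathrm{ex}_{c_g},g\rangle$. These contributions sum to at most $\mathcal K_0(C)-\mathcal K(C)$. At the other levels, $\mathrm{ex}_{c_g}\le r_g^z\le\pi_{b-1}$ on the support of $g$, which gives $O(H_s/\delta)$ in total. Therefore
$$\Phi_s(C)\le\mathcal K_0(C)+O(\delta^{-3})H_s .$$
By (4) and the choice of $m$, the last term averages to at most $\delta\mathcal K_0(C)$.

Finally, we bound $B$. The pieces torn by neither $Q$ nor $R$ contribute a $4.5\delta$-fair measure to $\mu_{QR}$. If $\mu_{QR}$ is not $5\delta$-fair, the other pieces must supply at least a $\delta/2$ fraction of its mass. Thus
$$\sum_{Q\text{ of level }b}|U_Q|\le\frac2\delta\sum_g|g|\big(\omega_b(g)+\omega_{b-1}(g)\big).$$
Since $D_b^z\le\pi_b\le M^z\pi_{b-1}$, we get $B=O(M^z/\delta)H_s$. By (4), this is $O_\delta(\mathcal K_0(C))$. ∎

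## 5 Fair assignment to given centers

We now show that each surcharge can be read approximately from a table of constant size. The first consequence is the following theorem.

**Theorem 5.1 (Fair assignment).** In fixed doubling dimension, given a center set $C$, one can compute an $\varepsilon$-fair fractional clustering with center set $C$ and cost at most $(1+\varepsilon)\mathcal K_0(C)$, in deterministic time $O_\varepsilon(N\log^3(NW))$.

### 5.1 A hierarchy of boxes

Cells divide the mass of the points. To record the positions of centers, we use a separate hierarchy of ordinary partitions of $X\cup\mathcal F$, whose parts we call *boxes*.

Let $J$ be the least power of two with $J\ge\eta^{-z}$, and put $L_j=J^j$. Fix an *index* $i\in\{0,\dots,J-1\}$. A box of rank $j\le-1$ is a single location. For $j\ge0$, fix an ordered $L_j$-net of $X\cup\mathcal F$, independent of $i$. Each box of rank $j-1$ picks a representative point and joins the first net point within distance $(1+i/J)L_j$ of it. The boxes that join the same net point form a box of rank $j$.

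By induction, a box of rank $j$ has diameter at most $5L_j$. It has $J^{O(1)}$ children, and there is a single box once $L_j>W$.

For a ball of radius $r>0$, let $j$ be least with $L_{j-1}\ge r$, so that $L_j<J^2r$. The ball is *split* if no box of rank $j$ contains it. A ball of radius zero is never split.

**Lemma 5.2 (Few splits).** Each ball is split for only $O(1)$ indices $i$.

*Proof.* Let $v$ be the center of the ball. We may assume that $j\ge0$. The representatives of the boxes of rank $j-1$ meeting the ball lie within $6L_{j-1}$ of $v$. They all join the same net point unless some net point $y$ satisfies
$$|d(v,y)-(1+i/J)L_j|\le6L_{j-1}.$$
Only $O(1)$ net points are close enough for this to happen, and each satisfies the inequality for at most $13$ indices. ∎

### 5.2 Tabulating the surcharges

In each box that meets $\mathcal F$, fix one candidate as its *proxy*. A box is *occupied* if it meets $C$.

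The *window* of a cell $Q$ of level $b$ is the ball of radius $4D_b/\eta$ around $y_Q$. Let $j$ be the largest rank with $5L_j\le D_b/J$. The *view* $C_Q$ is the set of proxies of the occupied boxes of rank $j$ that lie inside the window. A cell has $2^{J^{O(1)}}$ possible views.

**Lemma 5.3 (Tables of constant size).** Fix $s$ and $i$. In time $O_\varepsilon(N\log^3(NW))$ one can tabulate numbers $\tilde S_Q(C)$, depending on $C$ only through $C_Q$, such that the following hold for every $C$.

1. $0\le\tilde S_Q(C)\le O_\delta(\eta^{1-z})B_Q$.
2. $\tilde S_Q(C)\le S_Q(C)+O_\delta(\eta)B_Q$.
3. Given $C$, one can compute within the same time bound $6\delta$-plans for all cells, of total price at most
$$\sum_Q\tilde S_Q(C)+O_\delta(\eta)\big(B+\mathcal K(C)\big).$$

*Proof.* If $U_Q=0$, the default plan has price zero and we set $\tilde S_Q=0$. For any other cell, write $D=D_b$, and call $Q$ *active* if $d(y_Q,C_Q)\le D/\eta$.

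**Inactive cells.** Set $\tilde S_Q(C)=0$ and use the default plan. Every point $x$ of an inactive cell has $d(x,C)\ge D/(2\eta)$. At each level, $\sum_QU_Q\le\mu$. So the total price of these plans is at most
$$\kappa\sum_x\ \sum_{b:\,D_b\le2\eta\,d(x,C)}\pi_b(x)=O(\kappa\eta)\,\mathcal K(C).$$

**Replacing $C$ by its view.** Let $Q$ be active. Suppose that a center $c$ satisfies $d(y_Q,c)\ge d(y_Q,C)+(\kappa+3)D$. Throughout the cell we then have $d(x,c)\ge d(x,C)+(\kappa+1)D$, and hence $\mathrm{ex}_c\ge\kappa\pi_b$. Leaving $\sigma_c$ unresolved does not increase the price, and deleting $c$ does not change $d(x,C)$ on the cell. Since $1/\eta\ge\kappa+4$, this applies to every center outside the boxes recorded by the view.

Move each remaining center to its proxy, merging served parts where necessary. All relevant distances are $O(D/\eta)$, and they change by at most $D/J\le\eta^zD$. The price of a served or unresolved unit of mass thus changes by $O(\kappa\eta D^z)$. The same holds when each proxy is replaced by one center from its box.

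Each such unit has price at least $\kappa\pi_{b-1}$. Comparing with the default plan and using (1) and (2), an optimal plan serves or leaves unresolved a mass of at most
$$\Lambda|U_Q|,\qquad\text{where }\Lambda=2^{z-1}M^z. \tag{5}$$
Therefore $S_Q(C_Q)\le S_Q(C)+O_\delta(\eta)B_Q$.

**Solving the program of a view.** We compute a $6\delta$-plan for the center set $C_Q$ that has price at most $S_Q(C_Q)+\eta B_Q$ and forwards all but $(\Lambda+1)|U_Q|$ of the mass.

We use the following form of the multiplicative weights method [1]. Suppose that $q$ affine functions are bounded by $1$ in absolute value on a polytope, and let $\theta\in(0,1)$. In $O(\theta^{-2}\log(q+1))$ deterministic iterations, the method either finds a point where all the functions are at most $\theta$, or certifies that there is no point where all are at most $0$. An iteration minimizes one convex combination of the functions and evaluates all of them at the minimizer.

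For each pair $(x,R)$, our variables divide the mass $\mu_{QR}(x)$ among $\lambda_R$, $\zeta$ and the $\sigma_c$. The polytope requires the total mass not forwarded to be at most $\Lambda|U_Q|$. Minimizing a linear function over it is a fractional knapsack problem, which sorting solves. For a target price $V$, the affine constraints are
$$\langle\phi-5\delta,\sigma_c\rangle\le0,\qquad\langle\phi-5\delta,\lambda_R\rangle\le0,\qquad \text{price}\le V.$$

On the polytope, functions of the first kind are bounded by $2\Lambda|U_Q|$ in absolute value. A function of the second kind is within $2\Lambda|U_Q|$ of the constant $\langle\phi-5\delta,\mu_{QR}\rangle$, which is at most $|U_Q|$ by the definition of $U_Q$. If this constant is below $-2\Lambda|U_Q|$, the constraint always holds and we drop it. The price is $O_\delta(\eta^{-z})B_Q$. Thus, after division by $|U_Q|$ or $B_Q$ respectively, all the functions are bounded by $M^{O(1)}$.

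Try the multiples $V$ of $\eta B_Q/2$ in increasing order, and stop at the first that is not rejected. By (5), $V\le S_Q(C_Q)+\eta B_Q/2$. For any prescribed $\theta=M^{-O(1)}$, we obtain in $M^{O(1)}\log N$ iterations a solution with fairness errors at most $\theta|U_Q|$ and price at most $V+\theta B_Q$.

Each served or forwarded part of mass at least $\theta|U_Q|/\delta$ is then $6\delta$-fair. Move all other parts into $\zeta$. There are only $J^{O(1)}$ parts, so a small enough $\theta$ gives the required plan. Let $\tilde S_Q(C)$ be its price. Comparison with the default plan proves item 1, and the replacement argument proves items 2 and 3.

**Running time.** An upper test is vacuous in a cell that does not meet its group. A lower test is vacuous at our tolerances if $\alpha_j\le\delta$. Since $\mu$ is $0$-fair, each remaining lower test belongs to a group with more than $\delta n$ points, so there are at most $N/(\delta n)$ such tests.

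Every test is a constant plus or minus a group indicator. An iteration therefore needs one pass over the points, memberships and nonvacuous tests of the cell, and one sort. Each level has $O(n)$ cells, and each point lies in $O(1)$ of them. One iteration for all cells and views of a level thus takes time $O_\varepsilon(N\log N)$. There are $O(\log W)$ levels. ∎

*Proof of Theorem 5.1.* Fix any index $i$. For each offset $s$, compute the plans of Lemma 5.3 and run Algorithm 1 with approximate nearest centers. Each plan has $J^{O(1)}$ parts, so Algorithm 1 takes time $O_\varepsilon(N\log W)$. By Lemma 4.2 and the bound on $B$, the result is $9\delta$-fair and has cost at most
$$(1+\delta)^z\big(\Phi_s(C)+O_\delta(\eta)\mathcal K_0(C)\big).$$
By Theorem 4.1, the cheapest of these $m$ clusterings costs at most $(1+O(\delta))\mathcal K_0(C)$. ∎

## 6 Fair $(k,z)$-clustering

We can now choose the centers.

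**Theorem 6.1 (Near-linear time approximation scheme).** Fix $z\ge1$ and the doubling dimension. For every $\varepsilon\in(0,1)$, a deterministic algorithm computes an $\varepsilon$-fair fractional clustering with at most $k$ centers and cost at most $(1+\varepsilon)\mathrm{OPT}$, in time
$$2^{2^{O(\varepsilon^{-z-6})}}\cdot N\log^6(NW).$$

The algorithm repeatedly improves a reference set $A$ of at most $k$ centers. We first describe one round.

### 6.1 An objective on the hierarchy

Fix $s$ and $i$. For each $x\in X$, let $a_x\in A$ be a $2$-approximate nearest center. If the ball of radius $7d(x,a_x)$ around $x$ is split, call $x$ *moved* and put $x'=a_x$. Otherwise put $x'=x$.

Given $C$, let $j\ge-1$ be the least rank at which the box containing $x'$ is occupied. If $j=-1$, put $e_x(C)=0$. Otherwise, consider the occupied boxes of rank $j-3$ inside the box of rank $j+3$ that contains $x'$. Let $e_x(C)$ be the least distance from $x'$ to one of their proxies, plus $5L_{j-3}$. In both cases $e_x(C)\ge d(x',C)$.

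If $x'$ and a center $c\in C$ lie in an unsplit ball of radius $r$, then
$$e_x(C)\le d(x',c)+15r/J. \tag{6}$$
To see this, assume $j\ge0$. Then $L_j<J^2r$, so using a proxy and adding $5L_{j-3}$ increases a distance by at most $10r/J$. This proves (6) if $c$ lies in the box of rank $j+3$. If it does not, then $L_{j+3}<J^2r$, and the occupied box of rank $j$ supplies a center within $5r/J$ of $x'$.

Let $\hat S_Q=\tilde S_Q$ if the window of $Q$ is not split. Otherwise let $\hat S_Q$ be constant, equal to the largest entry in the table of $Q$. Define
$$\Psi(C)=\sum_{x\in X}\big(d(x,x')+e_x(C)\big)^z+\sum_Q\hat S_Q(C).$$
For every $C$,
$$\Psi(C)\ge\mathcal K(C)+\sum_Q\tilde S_Q(C). \tag{7}$$

**Lemma 6.2 (Minimizing $\Psi$).** In time $O_\varepsilon(N\log^5(NW))$ one can find a set $C$ of at most $k$ centers with
$$\Psi(C)\le(1+O(\delta))\min_{|C'|\le k}\Psi(C')+O(\delta^2).$$

*Proof.* The *state* of a box is the set of its occupied descendants six ranks below. A box has $2^{J^{O(1)}}$ states, and its state is determined by those of its children.

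The state of the box of rank $j+3$ containing $x'$ shows whether $j$ is the least occupied rank for $x'$, and if so determines $e_x(C)$. An unsplit window lies in a box of scale less than $4J^3D_b$, while its view uses boxes of scale greater than $D_b/(5J^2)$. The ratio is below $J^6$, so the state of that box determines the view. Hence $\Psi$ is a nonnegative constant plus a sum, over boxes, of nonnegative functions of their states.

We use the ranks from $-1$ up to the highest one needed by these terms. The resulting tree has height $O(\log W)$ and $O(N\log W)$ boxes. For each box, state and cost, store the least number of centers that attains them in the subtree. At a leaf we either open its candidate, if it has one, or open nothing. At other boxes we merge the children one at a time and then add the box's own term.

Let $n'$ be the total number of these steps, and $h'$ the largest number of them along a path to the root. After each step, round the cost up to a power of $1+\delta/h'$ that is at least $\delta^2/n'$. This loses a factor of at most $e^\delta$ and an additive $O(\delta^2)$. Each state has $O_\varepsilon(\log^2(NW))$ possible costs, so a merge takes time $O_\varepsilon(\log^4(NW))$. At the root, take the cheapest entry with between $1$ and $k$ centers and trace it back. ∎

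### 6.2 Analysis

Let $C^\star$ be an optimal center set. Pad $A$ and $C^\star$ with repetitions to size $k$, and match them greedily in order of increasing distance. For the index $i$, *mark* $a\in A$ if the ball of radius $7d(a,C^\star)$ around $a$ is split. Form $C^i$ by taking from each matched pair its member in $A$ if that member is marked, and its member in $C^\star$ otherwise.

Then $|C^i|\le k$, and $C^i$ does not depend on $s$. Expectations below refer to independent uniform choices of $i$ and $s$.

**Lemma 6.3 (Exchanging centers).** Every $v\in X\cup\mathcal F$ satisfies $d(v,C^i)\le2d(v,A)+2d(v,C^\star)$. Moreover,
$$\mathbb E\,\mathcal K_0(C^i)\le\mathrm{OPT}+O(1/J)\big(\mathrm{OPT}+\mathcal K(A)\big).$$

*Proof.* Let $a\in A$ and $c\in C^\star$ be nearest to $v$. By the greedy rule, one of them belongs to a matched pair of length at most $d(a,c)\le d(v,a)+d(v,c)$. One member of that pair is in $C^i$, which proves the first claim.

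By Lemma 5.2, each $c\in C^\star$ is replaced with probability $O(1/J)$. In that event, send its entire cluster to the center of $C^i$ nearest to $c$. This preserves exact fairness. The center moves by at most $2d(c,A)\le2d(x,c)+2d(x,A)$, for every point $x$ of the cluster. So the new cost per unit of $x$ is $O(d(x,c)^z+d(x,A)^z)$. Summing proves the second claim. ∎

**Lemma 6.4 (A good value of $\Psi$).** For some $i$ and $s$,
$$\Psi(C^i)\le(1+\delta)\mathrm{OPT}+O_\delta(\eta)\big(\mathrm{OPT}+\mathcal K(A)\big).$$

*Proof.* Fix $x$, and write $a=a_x$ and $\rho_x=d(x,a)+d(x,C^\star)$. Let $c\in C^i$ be nearest to $x$. By Lemma 6.3, $d(x,c)\le2\rho_x$.

Suppose first that $x$ is not moved and $a$ is not marked.

- If $d(x,C^\star)\le2d(x,a)$, then $c$ lies in the unsplit ball of radius $7d(x,a)$ around $x$.
- Otherwise $d(a,C^\star)\ge d(x,C^\star)/2\ge d(x,a)$. Then $d(a,c)\le3d(x,a)+2d(x,C^\star)\le7d(a,C^\star)$, so both $x$ and $c$ lie in the unsplit ball around $a$.

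In either case, (6) gives $e_x(C^i)\le d(x,C^i)+O(\rho_x/J)$.

The remaining event has probability $O(1/J)$. In that event we still have $d(x,x')+e_x(C^i)=O(\rho_x)$, by the following cases.

- If $a$ is marked, then $a\in C^i$. Either $x'=a$, or $x'=x$ and (6) applies to the unsplit ball around $x$, which contains $a$.
- If $a$ is not marked, then $x$ is moved and $x'=a$. The unsplit ball around $a$ contains a center of $C^i$ by Lemma 6.3, and (6) applies again.

Since $\sum_x\rho_x^z=O(\mathrm{OPT}+\mathcal K(A))$, it follows that
$$\mathbb E\sum_x\big(d(x,x')+e_x(C^i)\big)^z\le\mathbb E\,\mathcal K(C^i)+O(1/J)\big(\mathrm{OPT}+\mathcal K(A)\big).$$

Next fix $s$. Each window is split with probability $O(1/J)=O(\eta^z)$ over $i$. Items 1 and 2 of Lemma 5.3 give
$$\mathbb E_i\sum_Q\hat S_Q(C^i)\le\mathbb E_i\sum_QS_Q(C^i)+O_\delta(\eta)B.$$
Theorem 4.1, applied to $C^\star$, gives $B=O_\delta(\mathrm{OPT})$. Adding the two estimates, we obtain
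$$\mathbb E\,\Psi(C^i)\le\mathbb E\,\Phi_s(C^i)+O_\delta(\eta)\big(\mathrm{OPT}+\mathcal K(A)\big).$$
As $C^i$ does not depend on $s$, Theorem 4.1 bounds $\mathbb E\,\Phi_s(C^i)$ by $(1+\delta)\mathbb E\,\mathcal K_0(C^i)$. Lemma 6.3 completes the proof. ∎

### 6.3 Proof of Theorem 6.1

Suppose that $X$ has at most $k$ locations, that each is a candidate, and that the points at each location form a $\delta$-fair measure. Then we return the clustering of cost zero.

In all other cases $\mathrm{OPT}\ge\delta$. Indeed, if some location has no center of $C^\star$, the cost is at least $1$. Otherwise the measure of some location is not $\delta$-fair. It differs by more than $\delta$ in $\ell_1$-norm from the $0$-fair cluster centered there, and each unit of this difference travels a distance of at least $1$.

Start with $A$ consisting of one arbitrary candidate, so that $\mathcal K(A)\le nW^z$. In each round, do the following for all $mJ$ pairs $(s,i)$:

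1. compute $C$ by Lemma 6.2;
2. compute plans for $C$ by Lemma 5.3;
3. assemble them by Algorithm 1, using approximate nearest centers.

Keep the cheapest resulting clustering, and let its centers be the next set $A$.

Each of these clusterings is $9\delta$-fair. By Lemma 4.2, Lemma 5.3 and (7), its cost is at most
$$(1+\delta)^z\Big(\Psi(C)+O_\delta(\eta)\big(\mathrm{OPT}+\Psi(C)\big)\Big).$$
By Lemmas 6.2 and 6.4, the bound $\mathrm{OPT}\ge\delta$, and the choice of $\eta$, the cheapest one has cost
$$V\le(1+O(\delta))\mathrm{OPT}+\delta\,\mathcal K(A).$$
The next reference set has unconstrained cost at most $V$. After $O(\log(nW))$ rounds, the cost is therefore at most $(1+O(\delta))\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}$. Each round takes time $O_\varepsilon(N\log^5(NW))$. ∎

### 6.4 Euclidean centers and integral assignments

**Corollary 6.5 (Centers anywhere in $\mathbb R^d$).** Fix $d$ and $z$, and let $X\subseteq\{0,\dots,W\}^d$. The guarantee of Theorem 6.1 holds when centers range over $\mathbb R^d$, in time $O_\varepsilon(N\log^7(NW))$, where now $N=n+\sum_j|P_j|$.

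*Proof.* Take $\delta$ to be a sufficiently small power of two of order $\varepsilon$. Let $\mathcal F$ consist of $X$ and, for each power of two $r\in[\delta,2\sqrt dW]$, the points of $\delta r\mathbb Z^d$ within distance $2r$ of $X$. This gives $O(\delta^{-d}n\log(W/\delta))$ candidates and aspect ratio $O(W/\delta^2)$.

Optimal centers may be taken in the convex hull of $X$. A center $c$ with $d(c,X)\ge\delta$ has a candidate within distance $O(\delta)\,d(c,X)$. Any other center can be moved to its nearest input location. In both cases, no distance to an input point grows by more than a factor $1+O(\delta)$. Apply Theorem 6.1 with accuracy $\varepsilon/3$. ∎

**Corollary 6.6 (Integral assignments).** Within the same time bounds, in expectation, one can compute at most $k$ centers and a partition of $X$ of cost at most $(1+\varepsilon)\mathrm{OPT}$, such that every cluster $Y$ and every group $P_j$ satisfy
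$$(\alpha_j-\varepsilon)|Y|-v\ \le\ |Y\cap P_j|\ \le\ (\beta_j+\varepsilon)|Y|+v,\qquad v=\frac8\varepsilon\ln\frac{16kl}{\varepsilon}.$$

*Proof.* Compute a fractional clustering $(f_c)$ with accuracy $\varepsilon/3$. Independently assign each $x$ to $c$ with probability $f_c(x)$. For a center $c$ and a test $\phi$, let $Z$ be the sum of $\phi(x)-\varepsilon$ over the points assigned to $c$. With $t=\varepsilon/8$, the inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives
$$\mathbb E\,e^{tZ}\le\exp\big(|f_c|(-t\varepsilon/2+4t^2)\big)=1.$$
Hence $\Pr[Z>v]\le\varepsilon/(16kl)$, and all the constraints hold except with probability $\varepsilon/8$.

By Markov's inequality, the cost is at most $(1+\varepsilon/3)^2\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}$ with probability at least $\varepsilon/4$. So a trial succeeds with probability at least $\varepsilon/8$. It can be checked in time $O(N/\varepsilon)$ by skipping vacuous tests, as in Lemma 5.3. Repeat until a trial succeeds. ∎

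**Remark 6.7.** The form of the tests was used only to bound the running time. Theorem 6.1 therefore holds for any $q$ constraints $\langle\phi,f_c\rangle\le0$ with $\phi:X\to[-1,1]$, if we take $N=nq+|\mathcal F|$. This covers probabilistic group memberships and bounds on the cluster average of a bounded numerical attribute.

## 7 Conclusion and future work

In fixed doubling dimension, an additive tolerance in the group shares makes the price of fairness a sum of local terms. This gives a deterministic near-linear time $(1+\varepsilon)$-approximation with fractional assignments, for any number of clusters and overlapping groups. By [8], the tolerance cannot be removed for $k$-means unless P = NP.

Three questions remain. The first is whether the dependence on $\varepsilon$ can be made singly exponential, as it is without fairness constraints. The second is whether a relative tolerance can be achieved at the same speed for many small disjoint groups. The third is whether the tables and the dynamic program can be maintained under insertions and deletions.
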